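# A Bounding Algorithm for Concave Minimization That Matches the Best Cone Decomposition of Given Depth and the Best Enclosing Polytope with Few Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical bounding operations of concave minimization enclose a polytope $P\subset\mathbb R^n$ in a simpler polytope and evaluate the objective function at its vertices. Choosing this polytope is a nonconvex problem. We show that the choice can be bypassed. If $P$ is given by $m$ inequalities, a convex program of size $m^{O(r)}$ proves every lower bound obtainable from any enclosing polytope with at most $n+r$ facets. For $r=t+1$ it eliminates every polytope that a decomposition cut of depth $t$ can eliminate, whichever vertex and mirror hyperplanes the cut uses. For a 1-Lipschitz objective given by values and supergradients, accuracy $\varepsilon$ costs $m^{O(r)}\ln(R/\varepsilon)$ evaluations and arithmetic operations, provided $P$ contains the unit ball and the enclosing polytope lies in the ball of radius $R$. The exponent is optimal up to a constant factor: for large even $n$ and even $t$ with $6\le t\le\sqrt n$, matching the best cut of depth $t$ requires $n^{\Omega(t)}$ evaluations. At inverse polynomial accuracy, $r=1$ already solves instances on which decomposition cuts of any depth need exponentially many cones. At such accuracy, matching the best partition with polynomially many simplicial bounds can require $2^{\Omega(\sqrt n)}$ evaluations.

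**Key words.** concave minimization, cone decomposition, decomposition cut, barycentric coordinates, oracle complexity.

## 1. Introduction

We study lower bounds for the minimum of a concave function $f:\mathbb R^n\to\mathbb R$ over a polytope $P$ given by $m$ inequalities. The problem is $\mathcal{NP}$-hard and includes bilinear and 0–1 programming (see Horst and Tuy, 1996).

The classical methods enclose a part of $P$ in a polytope $Q$ and evaluate $f$ at the vertices of $Q$. For the concavity cut of Tuy (1964), $Q$ is a simplex. Outer approximation adds facets one at a time (Falk and Hoffman, 1976). The decomposition cuts of Porembski (1999) split a cone into $2^t$ cones, and the resulting $Q$ has at most $n+t+1$ facets. Porembski (2004) built a partition algorithm on these cuts and found it much faster than the conical algorithm in experiments.

The strength of such a bound depends on $Q$. A cone decomposition requires a starting vertex, $t$ edges and $t$ mirror hyperplanes. There may be exponentially many vertices, and the hyperplanes range over a continuum. These choices, like the choice of subdivisions, are made heuristically. Hansen et al. (1996) determined the best simplex, and the best difference of two simplices, within a given cone. Without a given cone the problem is nonconvex, and the related problem of nesting a simplex between a point set and a polyhedron is $\mathcal{NP}$-hard (Vavasis, 2009).

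We ask how much it costs to do as well as the best choices, and obtain the following answers.

1. One convex program of size $m^{O(r)}$ does as well as all enclosing polytopes with $n+r$ facets (Theorem 3.1). For fixed $r$ it is solved to accuracy $\varepsilon$ with polynomially many evaluations and arithmetic operations, the dependence on accuracy and scaling being logarithmic (Theorem 4.1).
2. The program can be exponentially stronger than a whole run of a partition algorithm with decomposition cuts (Theorem 5.1).
3. A cut of depth $t$ rests on only $2^t(n-t+1)$ points, yet every algorithm that matches the best one needs $n^{\Omega(t)}$ evaluations, for large even $n$ and even $t$ with $6\le t\le\sqrt n$ (Theorem 6.1).
4. The best subdivision by hyperplanes cannot be matched at polynomial cost (Theorem 6.2).

The last three results concern accuracies that are inverse polynomial in $n$.

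Our program searches for a rational formula that writes each point of $P$ as a convex combination of points of a level set. Such formulas go back to Wachspress (1975) and Warren (1996), and Warren's identity is our main tool. For $r=1$ the program is essentially the affine decision rule of Ben-Tal et al. (2004), which is known to be exact on simplices and was applied to convex maximization by Selvi et al. (2022). Polynomial formulas of higher degree lead to relaxations of the type of Handelman (1988) and Sherali and Tuncbilek (1992). Aubrun et al. (2025) showed that the polynomial hierarchy is exact at a finite order for all level sets only if $P$ is a product of simplices.

The closest work is that of Tawarmalani (2024). He obtains finitely convergent hierarchies from rational barycentric coordinates computed for subsystems of the given constraints. In our program the denominator and the points are unknowns. This keeps the program convex and lets it cover all enclosing polytopes at once.

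Section 2 fixes the notation and recalls decomposition cuts. Section 3 introduces the convex program, and Section 4 shows how to solve it. We compare it with partition algorithms in Section 5 and prove the lower bounds in Section 6. Section 7 contains closing remarks.

## 2. Basic Operations

Let $n\ge2$, and let $f$ be concave on $\mathbb R^n$ with bounded level sets
$$L(\gamma)=\{x\in\mathbb R^n\mid f(x)\ge\gamma\}.$$
An *evaluation* returns the value and a supergradient of $f$ at a point. We write $B$ for the Euclidean unit ball. The polytope $P$ is full-dimensional, and after a translation
$$P=\{x\mid s_j(x)\ge0,\ j=1,\dots,m\},\qquad s_j(x)=1-a_j^{\mathsf T}x. \tag{1}$$
Since $P$ is bounded, $0\in\operatorname{conv}\{a_1,\dots,a_m\}$. Hence there is a probability vector $\pi$ with
$$\sum_j\pi_js_j(x)\equiv1. \tag{2}$$
By (2) and the Farkas lemma, every affine function that is nonnegative on $P$ is a nonnegative combination of the $s_j$.

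A partition algorithm discards a subpolytope once it has shown that the subpolytope lies in the current level set. Writing $P$ for the subpolytope, we see that the task of a bounding operation is to establish $P\subset L(\gamma)$.

Cone decomposition starts from the cone defined by $n$ inequalities at a vertex of $P$. Each step selects an edge and a further inequality valid for $P$, whose hyperplane is called a mirror hyperplane. The step doubles the number of cones and lowers their dimension by one. At depth $t$ there are $2^t$ cones, and their apexes, the pseudovertices, must lie in $\operatorname{int}L(\gamma)$.

For $t<n$, a *decomposition cut* is an inequality $d^{\mathsf T}x\ge d_0$ that cuts off all pseudovertices and whose hyperplane meets every edge of every cone within $L(\gamma)$. Porembski selects one such inequality by a linear program, whereas we admit all of them. Depth $0$ gives concavity cuts. We need only the following property.

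LEMMA 2.1. *The part of $P$ removed by a decomposition cut of depth $t<n$ lies in a polytope $Q\subset L(\gamma)$ defined by $n+t+1$ inequalities. At depth $n$, all of $P$ lies in a polytope $Q\subset L(\gamma)$ defined by $2n$ inequalities.*

*Proof.* The cones are determined by $n+t$ inequalities valid for $P$. This remains true after the subdivisions of Porembski (2004, Section 4), each of which exchanges one inequality. Let $\tilde P$ be the polyhedron that these inequalities define. The same cones form a cone decomposition for $\tilde P$.

Porembski (1999, Theorem 3.1 and Proposition 5.1) proved that the underlying polyhedron lies in the convex hull of the cones, and that a decomposition cut removes from it only points of $L(\gamma)$. For $t=n$ take $Q=\tilde P$. For $t<n$ we may assume that the cut removes something, and we take the closure $\tilde P\cap\{x\mid d^{\mathsf T}x\le d_0\}$ of the removed part. □

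## 3. Barycentric Certificates

### 3.1. THE CONVEX PROGRAM

Let $\alpha$ range over the vectors of $m$ nonnegative integers with sum $r\ge1$, and put $s^\alpha=\prod_js_j^{\alpha_j}$. There are at most $m^r$ such vectors.

DEFINITION 3.1. Let $L$ be closed and convex. A *certificate of order $r$* for $P\subset L$ consists of points $z_\alpha\in L$ and weights $\lambda_\alpha\ge0$, not all zero, such that
$$\sum_\alpha\lambda_\alpha\,s(x)^\alpha\,(z_\alpha-x)=0\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$
We call $\sum_\alpha\lambda_\alpha s(x)^\alpha$ its *denominator*.

The existence of a certificate is not affected by translations or by positive scalings of the $s_j$.

PROPOSITION 3.1.

1. *If a certificate exists, then $P\subset L$.*
2. *A certificate of order $r$ yields one of order $r+1$.*
3. *Let $v_k\in L$, and let $p_k(s)=\sum_\alpha p_{k\alpha}s^\alpha$ have nonnegative coefficients, not all zero. If $\sum_kp_k(s(x))(v_k-x)\equiv0$, then there is a certificate of order $r$ with weights $\lambda_\alpha=\sum_kp_{k\alpha}$.*

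*Proof.* (1) For $x\in\operatorname{int}P$ the denominator is positive, so (3) writes $x$ as a convex combination of the $z_\alpha$. Now use that $L$ is closed.

(2) Multiply (3) by $s_1(x)$.

(3) Put $z_\alpha=\lambda_\alpha^{-1}\sum_kp_{k\alpha}v_k$ if $\lambda_\alpha>0$, and take any point of $L$ otherwise. □

In the variables $\lambda_\alpha$ and $y_\alpha=\lambda_\alpha z_\alpha$, the search for a certificate for $P\subset L(\gamma)$ reads
$$\sum_\alpha s(x)^\alpha(y_\alpha-\lambda_\alpha x)\equiv0,\qquad \sum_\alpha\lambda_\alpha=1,\qquad\lambda_\alpha\ge0,\quad y_\alpha\in\lambda_\alpha L(\gamma). \tag{4}$$
Comparing coefficients turns the identity into linear equations, and the last two conditions describe a convex cone. Thus (4) is a convex feasibility problem of size $m^{O(r)}$. It is a second-order cone program for quadratic $f$, and a linear program if $L(\gamma)$ is given by linear inequalities.

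### 3.2. ENCLOSING POLYTOPES

The next identity is due to Warren (1996). We include a proof, which follows the polar construction of Ju et al. (2005).

LEMMA 3.1. *Let $Q$ be a polytope with facet inequalities $\sigma_i(x)=1-b_i^{\mathsf T}x\ge0$, $i=1,\dots,k$. For each vertex $v$, triangulate the normal cone at $v$ into cones spanned by $n$ of the $b_i$ active at $v$. Let $\mathcal T_v$ be the family of their index sets. Then*
$$\sum_v\sum_{I\in\mathcal T_v}|\det(b_i)_{i\in I}|\ \prod_{i\notin I}\sigma_i(x)\ (v-x)\equiv0. \tag{5}$$

*Proof.* Let $x\in\operatorname{int}Q$. The polar of $Q-x$ has the vertices $b_i/\sigma_i(x)$. To each vertex $v$ of $Q$ corresponds a facet $F_v$ of the polar, with outer normal $v-x$ and at distance $1/\|v-x\|$ from the origin. The cone over $F_v$ is the normal cone at $v$. Computing the volume of $\operatorname{conv}(\{0\}\cup F_v)$ in two ways gives
$$\frac{\operatorname{vol}_{n-1}F_v}{n\,\|v-x\|}=\frac1{n!}\sum_{I\in\mathcal T_v}\frac{|\det(b_i)_{i\in I}|}{\prod_{i\in I}\sigma_i(x)}.$$
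The outer unit normals of a polytope, weighted by the volumes of the facets, sum to zero. Hence the left-hand sides, multiplied by $v-x$, sum to zero. Multiplication by $n!\prod_{i=1}^k\sigma_i(x)$ gives (5) on $\operatorname{int}Q$, and therefore everywhere. □

The degree of the products in (5) is $k-n$, whatever the number and position of the vertices. This leads to the main result.

THEOREM 3.1. *If some polytope $Q$ with at most $n+r$ facets satisfies $P\subset Q\subset L$, then $P\subset L$ has a certificate of order $r$.*

*Proof.* Let $Q$ have $k\le n+r$ facets. The origin is interior to $Q$, so Lemma 3.1 applies. Each $\sigma_i$ is nonnegative on $P$, so $\sigma_i=\sum_j\mu_{ij}s_j$ with $\mu_{ij}\ge0$ not all zero. After this substitution each product in (5) is a nonzero form of degree $k-n$ in $s_1,\dots,s_m$ with nonnegative coefficients. Since the vertices of $Q$ lie in $L$, Proposition 3.1.3 gives a certificate of order $k-n$. Proposition 3.1.2 raises the order to $r$. □

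Note that $Q$ does not appear in (4). It need not be known, and the program does not have to find it.

COROLLARY 3.1.

1. *If a decomposition cut of depth $t$ eliminates $P$ at level $\gamma$, then (4) is feasible for $r=t+1$. More generally, this holds with $P$ replaced by the closure of any nonempty part removed by such a cut.*
2. *Let $Q\supset P$ be a polytope with at most $n+r-1$ facets, and let $\varphi$ be the convex envelope of $f$ on $Q$. Then (4) is feasible for $\gamma=\min_P\varphi$.*
3. *For $r\ge m-n$, (4) is feasible if and only if $\gamma\le\min_Pf$.*

*Proof.* (1) Combine Lemma 2.1 and Theorem 3.1.

(2) The function $\varphi$ is a maximum of finitely many affine functions. By the minimax theorem, some convex combination $\ell$ of them has $\min_P\ell=\gamma$. Since $\ell\le f$ on $Q$, we have $P\subset Q\cap\{\ell\ge\gamma\}\subset L(\gamma)$. Apply Theorem 3.1 to the middle polytope.

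(3) Use Theorem 3.1 with $Q=P$, and Proposition 3.1.1. □

### 3.3. THE ORDER AND THE DENOMINATOR

Neither the order nor the free denominator can be dispensed with. The two arguments below are known in other forms (Warren, 2003; Aubrun et al., 2025).

PROPOSITION 3.2. *Let $f=\min_js_j$, fix $r$, and let $\varepsilon>0$ be sufficiently small.*

1. *If $P$ is simple with $m$ facets and $r<m-n$, then $P\subset L(-\varepsilon)$ has no certificate of order $r$.*
2. *If $P$ is a quadrilateral but not a parallelogram, then $P\subset L(-\varepsilon)$ has no certificate of order $r$ with constant denominator.*

*Proof.* Normalize $\sum_\alpha\lambda_\alpha=1$, so that the denominator equals $1$ at the origin. If such certificates existed for arbitrarily small $\varepsilon$, compactness would give one for $L(0)=P$. Write its points as convex combinations of the vertices $v$ of $P$. We obtain polynomials $w_v$ of degree at most $r$, nonnegative on $P$, with $\sum_vw_v(x)(v-x)\equiv0$. Their sum is the denominator.

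If $x\in P$ and $s_j(x)=0$, then $\sum_vw_v(x)s_j(v)=0$. Hence $w_v$ vanishes on every facet that does not contain $v$, and so on the hyperplane of that facet.

(1) No $w_v$ is identically zero, since otherwise $P$ would lie in the convex hull of its other vertices. As $v$ misses $m-n$ facets, $w_v$ has degree at least $m-n$, a contradiction.

(2) The lines through two opposite edges meet. All four $w_v$ vanish at the meeting point, so their sum is not the constant $1$. □

For this $f$, a cut of depth $t<n$ eliminates the product of a $t$-cube and an $(n-t)$-simplex at every level $-\varepsilon$. This polytope has $n+t+1$ facets, so the order in Corollary 3.1.1 is sharp. A cut of depth one eliminates any quadrilateral. Hence no fixed order of polynomial formulas matches even these cuts.

## 4. Bounding Algorithm

The feasible set of (4) may be very thin, and the denominator may be tiny on parts of $P$. An approximate solution of the equations therefore proves nothing. We keep the equations exact and show that lowering the level by $\varepsilon$ creates enough room, regardless of the shape of $Q$.

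Let $R\ge1$ and $0<\varepsilon\le\frac12$. After scaling we assume that
$$B\subset P,\qquad f\text{ is 1-Lipschitz on }3RB. \tag{6}$$
Let $E$ be the linear space of all $(\lambda,y)$ satisfying the polynomial identity in (4). We use the ellipsoid method in $E$ (see Grötschel et al., 1988) and count operations of real arithmetic, including square roots.

**Barycentric Bounding Algorithm (BARY)**

Set $\kappa:=(\varepsilon/(8mR^2))^r$ and $\rho:=\kappa\varepsilon/(12R)$. Start with the ball of radius $4R$ about the origin of $E$. While the current ellipsoid has at least the volume of a ball of radius $\rho$ in $E$, treat its center $(\lambda,y)$ as follows.

*Step 1.* If some $\lambda_\alpha<\kappa/2$, perform an ellipsoid step with the inequality $\lambda'_\alpha\ge\kappa/2$ and begin the next iteration.

*Step 2.* Evaluate $f$ at all points $z_\alpha:=y_\alpha/\lambda_\alpha$. If all values are at least $\gamma-\varepsilon$, return $(\lambda,z)$.

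*Step 3.* Choose $\alpha$ with $f(z_\alpha)<\gamma-\varepsilon$, and let $g$ be the supergradient at $z_\alpha$. Perform an ellipsoid step with
$$g^{\mathsf T}y'_\alpha+\big(f(z_\alpha)-g^{\mathsf T}z_\alpha-\gamma+\varepsilon\big)\lambda'_\alpha\ge0. \tag{7}$$

The algorithm looks for a point of the convex set
$$C=\{(\lambda,y)\in E\mid\lambda_\alpha\ge\kappa/2\text{ and }f(y_\alpha/\lambda_\alpha)\ge\gamma-\varepsilon\text{ for all }\alpha\}.$$

LEMMA 4.1. *If $P\subset L(\gamma)\cap RB$ has a certificate of order $r$, then $C$ contains a ball of $E$ of radius $\rho$ that lies in the initial ellipsoid.*

*Proof.* From $B\subset P\subset RB$ we get $R^{-1}B\subset\operatorname{conv}\{a_j\}\subset B$ by polarity. Let $\bar a$ be the mean of the $a_j$. Then $-\bar a/R\in\operatorname{conv}\{a_j\}$ and
$$0=\tfrac1{R+1}\,\bar a+\tfrac R{R+1}\,(-\bar a/R).$$
Hence (2) holds with all $\pi_j\ge1/(2mR)$.

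Put $\theta=\varepsilon/(4R)$. By (2),
$$s_j((1-\theta)x)=(1-\theta)s_j(x)+\theta\sum_l\pi_ls_l(x).$$
The coefficients of $s_1,\dots,s_m$ on the right sum to one, and each is at least $\varepsilon/(8mR^2)$. Therefore $s((1-\theta)x)^\alpha$ is a form of degree $r$ in $s(x)$ whose coefficients sum to one and are all at least $\kappa$.

Take a certificate with $\sum_\alpha\lambda_\alpha=1$. Replace $x$ by $(1-\theta)x$ in (3) and divide by $1-\theta$. Proposition 3.1.3 yields a certificate $(\bar\lambda,\bar z)$ with
$$\bar\lambda_\alpha\ge\kappa,\qquad\sum_\alpha\bar\lambda_\alpha=1,\qquad\bar z_\alpha\in(1-\theta)^{-1}\big(L(\gamma)\cap RB\big).$$
Thus $\|\bar z_\alpha\|\le2R$ and $f(\bar z_\alpha)\ge\gamma-2\theta R=\gamma-\varepsilon/2$. With $\bar y_\alpha=\bar\lambda_\alpha\bar z_\alpha$, the point $(\bar\lambda,\bar y)\in E$ has norm at most $3R$.

Let $(\lambda,y)\in E$ be within distance $\rho$ of this point. Its norm is at most $4R$, we have $\lambda_\alpha\ge\kappa/2$, and
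$$\Big\|\frac{y_\alpha}{\lambda_\alpha}-\bar z_\alpha\Big\|=\frac{\|y_\alpha-\bar y_\alpha+(\bar\lambda_\alpha-\lambda_\alpha)\bar z_\alpha\|}{\lambda_\alpha}\le\frac{6R\rho}{\kappa}=\frac\varepsilon2.$$
By (6), $(\lambda,y)\in C$. □

THEOREM 4.1. *Under (6),* BARY *stops after $m^{O(r)}\ln(R/\varepsilon)$ evaluations and arithmetic operations. Anything it returns is a certificate for $P\subset L(\gamma-\varepsilon)$. It returns one whenever $P\subset L(\gamma)\cap RB$ has a certificate of order $r$. In particular, it does so whenever $f\ge\gamma$ on some polytope $Q$ with at most $n+r$ facets and $P\subset Q\subset RB$.*

*Proof.* Every center lies in $E$, so the output satisfies (3) exactly. The inequalities of Steps 1 and 3 are violated at the center and valid on $C$. For (7), validity follows by multiplying
$$f(z_\alpha)+g^{\mathsf T}(y'_\alpha/\lambda'_\alpha-z_\alpha)\ge f(y'_\alpha/\lambda'_\alpha)\ge\gamma-\varepsilon$$
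by $\lambda'_\alpha$. Hence every ellipsoid contains the ball of Lemma 4.1, if its hypothesis holds, and the algorithm can then stop only in Step 2. The last assertion follows from Theorem 3.1.

We have $D:=\dim E\le(n+1)m^r\le m^{r+1}$. The space $E$ is given by at most $m^{r+2}$ equations, so an orthonormal basis costs $m^{O(r)}$ operations. Each ellipsoid step multiplies the volume by at most $e^{-1/(2D+2)}$. There are thus $O(D^2\ln(4R/\rho))=O(D^2r\ln(mR/\varepsilon))$ iterations. Each takes at most $m^r$ evaluations and $m^{O(r)}$ operations. □

If a polytope $Q$ of this size and facet number exists, bisection on $\gamma\in[f(0)-R,f(0)]$ with $O(\ln(R/\varepsilon))$ calls yields a proved lower bound for $\min_Pf$. This bound is at least $\min_Qf-2\varepsilon$ for all such $Q$ simultaneously.

## 5. Comparison with Partition Algorithms

Theorem 3.1 has no converse, even if many cuts are allowed. Let $n=2h$, and let $P$ be the product of $h$ triangles with centroids at the origin. Let $b_{i1},b_{i2},b_{i3}$ be the barycentric coordinates of the $i$th triangle, so that $P=\{x\mid b_{ij}(x)\ge0\text{ for all }i,j\}$. Put
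$$f(x)=\sum_{i=1}^h\min_jb_{ij}(x).$$
Then $\min_Pf=0$.

THEOREM 5.1. *For this instance $P\subset L(0)$ has a certificate of order one. If $0\le\varepsilon<1/(16n^3)$ and $P$ is covered by regions eliminated at levels $\gamma\ge-\varepsilon$ by cone decompositions of depths $t_1,\dots,t_N$, then*
$$2^{t_1}+\dots+2^{t_N}\ge\tfrac12\,(3/2)^{n/2}.$$

The left-hand side is the total number of cones, and the bound holds for every rule of subdivision and decomposition. The proof is a robust form of the face-counting argument of Goemans (2015).

*Proof.* Let $v_{ij}\in\mathbb R^n$ be the $j$th vertex of the $i$th triangle, with zeros in the other blocks. Then $\sum_{i,j}b_{ij}(x)(hv_{ij}-x)\equiv0$ and $f(hv_{ij})=\frac{1-h}3+\frac{h-1}3=0$. This is the certificate.

Mark the $6^h$ points of $P$ in which each block is a vertex or an edge midpoint. Let $Q\subset L(-\varepsilon)$ be defined by $k\le2n$ inequalities $\sigma_l\ge0$. We claim that $Q$ contains at most $2^k$ marked points.

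Disregard any $\sigma_l$ that vanishes at all marked points of $Q$, and scale the others to have maximum $1$ on these points. For a marked point $p\in Q$ let
$$T(p)=\{l\mid\sigma_l(p)\ge1/(4n^2)\}.$$
Let $p\ne p'$ be marked points of $Q$. After exchanging them if necessary, some barycentric coordinate is $0$ at $p$ and at least $\frac12$ at $p'$. From each other block choose a coordinate that vanishes at $p$. Let $u$ be the sum of these $h$ coordinates plus $\varepsilon$. Then $u\ge f+\varepsilon\ge0$ on $Q$, and
$$u(p)=\varepsilon,\qquad u(p')\ge\tfrac12+\varepsilon,\qquad u\le n\text{ on }P.$$

By the Farkas lemma, $u=\mu_0+\sum_l\mu_l\sigma_l$ at the marked points of $Q$, with nonnegative coefficients. Here $\mu_0\le\varepsilon$ and $\mu_l\le n$. Some $l$ has $\mu_l\sigma_l(p')\ge1/(4n)$. It follows that $l\in T(p')$ and $\mu_l\ge1/(4n)$. Hence $\sigma_l(p)\le4n\varepsilon<1/(4n^2)$, so $l\notin T(p)$. Thus $T$ is injective, which proves the claim.

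Lemma 2.1 now gives $\sum_i2^{n+t_i+1}\ge6^{n/2}$. □

## 6. Lower Bounds

### 6.1. HIDING A POLYTOPE

A *verifier* is a randomized algorithm that knows $P$ and $\varepsilon$, evaluates a 1-Lipschitz concave function $f$, and may stop with the claim $\min_Pf\ge-\varepsilon$. Whenever the claim is false, it must be made with probability at most $\frac13$, whichever supergradients are returned. Computing time is unlimited. We say that a verifier *needs more than $T$ evaluations* on $f$ if it makes the claim within $T$ evaluations with probability at most $\frac12$.

The following lemma adapts the familiar device of hiding caps of a convex body (Nemirovski and Yudin, 1983; Brieden et al., 2001; for containment problems see Eisenbrand et al., 2026). Here both a proof of the claim and a counterexample to it are hidden.

LEMMA 6.1. *Let $V$ be a random finite subset of $\mathbb R^n$ and $H$ a random closed halfspace, each with finitely many values. Suppose that always $P\subset\operatorname{conv}V$, and that always some point of $P$ has distance greater than $\varepsilon$ from $H$. Let $\delta>0$, and suppose that every $z\in\mathbb R^n$ satisfies one of the following:*

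(A) *$z\in H$ with probability at least $1-\delta$;*

(B) *some closed halfspace that misses $z$ contains $V$ with probability at least $1-\delta$.*

*Then for every verifier there are a value of $V$ and a 1-Lipschitz concave $f$, vanishing on $\operatorname{conv}V$, on which the verifier needs more than $T=1/(6(n+2)\delta)$ evaluations.*

*Proof.* Without evaluations the claim is made with probability at most $\frac13$. So we may assume $T\ge1$, and hence $(n+1)\delta<1$.

For each set of values of $V$ having probability at least $1-\delta$, form the convex hull of their union. Let $K$ be the intersection of these finitely many polytopes. Any $n+1$ of them contain a common value of $V$, so $K\ne\emptyset$ by Helly's theorem. No point of $K$ satisfies (B), so all points of $K$ satisfy (A).

Let $G\supset K$ be a closed halfspace. By Helly's theorem, applied to the polytopes and the complement of $G$, the intersection of at most $n+1$ of the polytopes lies in $G$. Hence
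$$\Pr[V\subset G]\ge1-(n+1)\delta. \tag{8}$$

Consider the functions
$$f_K=-\operatorname{dist}(\cdot,K),\quad f_V=-\operatorname{dist}(\cdot,\operatorname{conv}(K\cup V)),\quad f_H=\min\{f_K,-\operatorname{dist}(\cdot,H)\}.$$
For the first two, the supergradient returned is the unit vector towards the nearest point of the set, or $0$ inside it. For $f_H$ we return the supergradient of $f_K$ wherever the two values agree. This is legitimate because $f_H\le f_K$.

Fix $x$, and let $z$ be its nearest point in $K$. If $z\in H$, then $f_H$ and $f_K$ give the same answer at $x$. This fails with probability at most $\delta$. If $x\in K$, then $f_V$ and $f_K$ give the same answer. If $x\notin K$, they do so whenever $V$ lies in the halfspace $\{y\mid(x-z)^{\mathsf T}(y-z)\le0\}$, which contains $K$. By (8) this fails with probability at most $(n+1)\delta$.

Fix the random bits of the verifier and apply these bounds to its first $\lfloor T\rfloor$ evaluations on $f_K$. The claim is false for every $f_H$. So on $f_K$ it is made within $T$ evaluations with probability at most $\frac13+T\delta$. On $f_V$, averaged over $V$, the probability is at most $\frac13+T(n+2)\delta=\frac12$. Some value of $V$ does not exceed the average. □

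In both applications we use vectors $y=(y_i^+,y_i^-)_{i\le h}\in\mathbb R^{2h}$, the map $\xi(y)=y^+-y^-\in\mathbb R^h$, and the product of triangles
$$P_\nu=\{y\ge0\mid y_i^++y_i^-\le1-\nu,\ i=1,\dots,h\}.$$
For each sign vector $e\in\{\pm1\}^h$ there is a vertex $y^e$ of $P_\nu$ with $\xi(y^e)=(1-\nu)e$.

### 6.2. THE BEST CONE DECOMPOSITION

THEOREM 6.1. *Let $n$ and $t\ge2$ be even with $8t\ln n\le n$, and let $0<\varepsilon<1/(4\sqrt n)$. There is a polytope $P\subset\mathbb R^n$ with $3n/2$ facets that has the following property. For every verifier there is a 1-Lipschitz concave $f$ such that one decomposition cut of depth $t$ eliminates $P$ at every level $\gamma<0$, while the verifier needs more than*
$$\frac1{6(n+2)}\Big(\frac n{8t\ln n}\Big)^{t/2}$$
*evaluations.*

*Proof.* Write $n=2h$ and $t=2k$, and take $P=P_\nu$ with $\nu=1/(4h)$. For a uniformly random $k$-subset $S$ of $\{1,\dots,h\}$, let $V$ be the vertex set of
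$$Q_S=\Big\{y\ge0\ \Big|\ y_i^\pm\le1\text{ for }i\in S,\quad\sum_{i\notin S}(y_i^++y_i^-)\le h-k\Big\}\supset P.$$
Decompose the cone of $P$ at the origin with the $t$ mirror hyperplanes $y_i^\pm=1$, $i\in S$. The pseudovertices are the 0–1 vectors supported on the corresponding coordinates, and they are nondegenerate. If $f$ vanishes on $Q_S$, the reverse of the last inequality of $Q_S$ is a decomposition cut at every negative level, and it eliminates $P$.

For a uniformly random sign vector $e$ let $H=\{y\mid e^{\mathsf T}\xi(y)\le h-\frac12\}$. The point $y^e$ has distance $1/(4\sqrt n)$ from $H$.

Put $a=\lceil8k\ln h\rceil$. Then $a\le4t\ln n\le h$. We check the hypothesis of Lemma 6.1 with $\delta=(a/h)^k$. Let
$$Z=\{v\in\mathbb R^h\mid\|v\|_1\le h-1\}+\{v\in\mathbb R^h\mid\|v\|_1\le1,\ \|v\|_\infty\le1/a\}.$$

*Case 1: $\xi(z)\in Z$.* Let $v$ be the second summand of $\xi(z)$. If $z\notin H$, then $e^{\mathsf T}v>\frac12$. Since $\|v\|^2\le1/a$, Hoeffding's inequality bounds the probability of this by $\exp(-a/8)\le h^{-k}\le\delta$. So (A) holds.

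*Case 2: $\xi(z)\notin Z$.* Some $w$ strictly separates $\xi(z)$ from $Z$. If $A$ indexes $a$ entries of $w$ of largest modulus, this means
$$w^{\mathsf T}\xi(z)>(h-1)\|w\|_\infty+\frac1a\sum_{i\in A}|w_i|. \tag{9}$$
On $Q_S$ we have $w^{\mathsf T}\xi(y)\le(h-k)\|w\|_\infty+\sum_{i\in S}|w_i|$. If $S\not\subset A$, one term of this sum is at most the average in (9), so the whole expression is at most the right-hand side of (9). Since $\Pr[S\subset A]\le(a/h)^k$, (B) holds.

The assertion follows from Lemma 6.1 and $\delta\le(8t\ln n/n)^{t/2}$. □

On these instances $R$ is polynomial in $n$. For $\varepsilon=1/(8\sqrt n)$, BARY with $r=t+1$ succeeds with $n^{O(t)}$ evaluations and operations. The cost of matching the best cut is therefore $n^{\Theta(t)}$ for large $n$ and $6\le t\le\sqrt n$.

### 6.3. THE BEST SUBDIVISION

We now show that Theorem 4.1 does not extend from one bounding operation to a whole partition. The construction squares an inner product in order to turn incidence with a hyperplane into containment in a halfspace, as in Erickson (1996).

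THEOREM 6.2. *Let $h\ge8$, $n=2h+\binom{h+2}2$ and $0<\varepsilon\le n^{-7}$. There is a polytope $P\subset\mathbb R^n$ with at most $2n$ facets that has the following property. For every verifier there is a 1-Lipschitz concave $f$ such that parallel hyperplanes divide $P$ into at most $n^7$ pieces, each lying in a simplex contained in $L(0)$, while the verifier needs more than $2^{\sqrt n/2}/(6(n+2))$ evaluations.*

*Proof.* Note that $h(h+1)/2\le n\le h^2$. Write the points of $\mathbb R^n$ as $(y,W)$, where $y\in\mathbb R^{2h}$ and $W$ is the coefficient vector of a polynomial of degree at most two in $X\in\mathbb R^h$. The norm $\|W\|_1$ is submultiplicative, and $|W(e)|\le\|W\|_1$ for sign vectors $e$. Put
$$\eta=n^{-4},\qquad\nu=n^{-6},\qquad P=P_\nu\times\{W\mid\|W\|_\infty\le n^{-10}\}.$$
Fix a simplex $\Delta$ with $\{\|W\|_1\le n^{-2}\}\subset\Delta\subset\{\|W\|_1\le1\}$. A centered regular simplex of circumradius $n^{-1/2}$ will do.

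*The simplices.* For $\omega\in\{\pm1\}^h$ and $c\in\nu\mathbb Z\cap[-h,h)$, define the polynomial
$$N(y)=\eta\,(\omega^{\mathsf T}X-c)\Big(\omega^{\mathsf T}\xi(y)-c+\sum_i\omega_iX_i(1-y_i^+-y_i^-)\Big).$$
It depends affinely on $y$. With $\ell(y)=\frac1h\sum_i(1-y_i^+-y_i^-)$, let
$$S_{\omega,c}=\{(y,W)\mid y\ge0,\ \ell(y)\ge0,\ W-N(y)\in\ell(y)\Delta\}.$$
This is a simplex. It has $2h$ vertices $(y,N(y))$, in which one coordinate $y_i^\pm$ equals $h$ and the others vanish. Its remaining vertices are $(0,N(0)+W_0)$, where $W_0$ is a vertex of $\Delta$.

Let $(y,W)\in P$ satisfy $c\le\omega^{\mathsf T}\xi(y)\le c+\nu$, and write $\ell=\ell(y)$. The terms $1-y_i^+-y_i^-$ are at least $\nu$, so $\ell\ge\nu$ and
$$\|W-N(y)\|_1\le n^{-9}+2h\eta(\nu+h\ell)\le5n^{-3}\ell\le n^{-2}\ell.$$
Hence $(y,W)\in S_{\omega,c}$. For each $\omega$ these $2hn^6\le n^7$ slabs cover $P$. Choose $\omega$ uniformly at random, and let $V$ consist of the vertices of all the $S_{\omega,c}$.

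*The halfspaces.* For a sign vector $e$ put
$$u_e(y,W)=h-e^{\mathsf T}\xi(y)+W(e).$$
Let $e$ be uniformly random and $H=\{u_e\ge2h\nu\}$. We have $u_e(y^e,0)=h\nu$, and the gradient of $u_e$ has norm $\sqrt n$. So $(y^e,0)$ has distance greater than $\varepsilon$ from $H$.

We claim that
$$u_e\ge\eta\,(\omega^{\mathsf T}e-c)^2\qquad\text{on }S_{\omega,c}. \tag{10}$$
Put $q=\omega^{\mathsf T}e-c$, so that $\eta|q|\le1$. At a vertex with $y=0$ we have $u_e=h+\eta q^2+W_0(e)\ge\eta q^2$. At the vertex with $y_i^\pm=h$ we have
$$u_e=h(1\mp e_i)+\eta q^2+\eta qh\omega_i(\pm1-e_i)\ge\eta q^2,$$
because $|\pm1-e_i|=1\mp e_i$. This proves (10).

*The alternative (A) or (B).* Put $\delta=2^{-h/2}$. An affine subspace of dimension $p$ contains at most $2^p$ sign vectors, since its points are determined by $p$ of their coordinates.

Suppose that (A) fails for $z$. Then more than $2^{h/2}$ sign vectors satisfy $u_e(z)<2h\nu$. Among them are affinely independent vectors $e^0,\dots,e^p$ with $h/2<p\le h$. The halfspace
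$$G=\Big\{\sum_{l=0}^pu_{e^l}\ge2h\nu(p+1)\Big\}$$
misses $z$. If $V\not\subset G$, then (10) gives, for some $c$,
$$\sum_l(\omega^{\mathsf T}e^l-c)^2<2h(h+1)\nu/\eta\le4/n<1.$$
The numbers $\omega^{\mathsf T}(e^l-e^0)$ are then even integers of modulus less than $2$, so they vanish. This confines $\omega$ to a subspace of codimension $p$, which has probability at most $2^{-p}\le\delta$. Hence (B) holds.

Lemma 6.1 and $h\ge\sqrt n$ complete the proof. □

## 7. Concluding Remarks

The two kinds of choice in a partition algorithm behave differently. For fixed depth, the choices within a bounding operation can be replaced by a convex program of polynomial size, and the growth of the exponent with the depth is unavoidable. The choice of subdivisions cannot be replaced at polynomial cost by any method that learns about $f$ only through evaluations.

The program (4) proves bounds for a given polytope. It does not locate a minimizer or select the normal of a cut, and we have not tested it numerically. Theorem 6.2 allows each piece its own enclosing simplex, so it does not settle the same question for the more restricted subdivision rules of Porembski (2004).
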